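# Enumerating the higher-dimensional junction trees of an arbitrary graph, with Kalai's weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Thomas and Green gave a product formula for the number of junction trees of a decomposable graph. We extend it to all graphs by allowing the tree on the cliques to be a $d$-dimensional hypertree. Such junction trees exist exactly when $d$ is at least the rational Leray number of the graph. Their number, with each weighted by the squared order of its torsion group, is then an explicit product over clique intersections. The case $d=1$, where all weights are 1, is the formula of Thomas and Green, and the case of a graph without edges is Kalai's formula for hypertrees. For fixed $d$, the weighted count and a correspondingly weighted random tree can be found in polynomial time. We also count and uniformly sample ordinary junction trees in time $O(n^{2-\varepsilon})$ for decomposable graphs on $n$ vertices whose cliques have size at most $\lambda\log n$, where $\varepsilon>0$ depends on the constant $\lambda$.

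## 1 Introduction

Junction trees arise in graphical modeling, in database theory and in commutative algebra. A graph has one only if it is decomposable, and then it may have many. Motivated by Markov chain Monte Carlo, or MCMC, sampling of graphical models, Thomas & Green (2009, Theorem 7) showed that their number is

$$\mu(G)=\prod_S t_S^{\,m_S-1}\prod_{j=1}^{m_S+1}f_{S,j}. \tag{1}$$

Here $S$ runs over the distinct separators, $m_S$ is the multiplicity of $S$, and $t_S$ cliques contain $S$. The $f_{S,j}$ are the sizes of the groups into which these cliques fall when the links carrying $S$ are cut. Counting formulas were also given by Ho & Lee (1989) and Kumar & Madhavan (2002). Later work has treated infinite graphs (Hofer-Temmel & Lehner 2018) and the representation and listing of all junction trees of an acyclic hypergraph (Leitert 2021, Luo, Van den Broeck, Van den Broeck & Wang 2025, Jiang, Wang & Koch 2026). All of it assumes decomposability.

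For a graph without edges, (1) is Cayley's formula $n^{n-2}$. Kalai (1983) extended Cayley's formula in another direction. He showed that the $d$-dimensional hypertrees on $n$ points number $n^{\binom{n-2}{d}}$, provided that each is counted with the squared order of its torsion group. This weighting is now standard (Duval, Klivans & Martin 2015). Our main result, Theorem 10, contains both (1) and Kalai's theorem. It applies to every graph and every $d\ge1$, and it also records the degrees of the cliques in the tree. The difficulty absent from (1) is that the torsion group belongs to the whole tree, and its order need not be the product of the local orders at the clique intersections. We show that the discrepancy is the same for all trees and compute it from the graph.

The condition that we impose on a hypertree has appeared in other forms. It is the criterion of Bayer, Peeva & Sturmfels (1998) for a complex to resolve a monomial ideal, and a rational version of the abstract tubes of Naiman & Wynn (1997). Herzog, Hibi & Zheng (2004) and Hersey & Faridi (2017) develop the algebraic view for $d=1$. Our existence criterion could also be obtained in that language from the duality theorem of Terai (1999). It is the enumeration that we believe to be new. A different way to drop decomposability, keeping ordinary links but allowing cycles, is studied by Filchenkov, Frolenkov, Sirotkin & Tulupyev (2013).

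We first set out the definitions, and then count the choices available at a single clique intersection. Joining these choices together gives the main theorem and a sampling algorithm. We then turn to running times, where we also improve the quadratic bound of Thomas and Green for decomposable graphs with cliques of logarithmic size, and we close with unweighted sampling. Each theorem is stated after the argument that proves it.

## 2 Definitions and first properties

Let $G=(V,E)$ be a graph with $n\ge1$ vertices, and let $C_1,\dots,C_c$ be its cliques, that is, its maximal complete sets. We call $1,\dots,c$ the *nodes*. For $U\subseteq V$ put

$$N_U=\{i:U\subseteq C_i\},\qquad t_U=|N_U|,$$

and write $N_v$ and $t_v$ when $U=\{v\}$. The *label* of a nonempty set $\sigma$ of nodes is $\bigcap_{i\in\sigma}C_i$, which may be empty. Let $\mathcal L$ be the set of all labels. If $N_U$ is nonempty and has label $S$, then $N_U=N_S$.

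Fix $d\ge1$. A *link* is a set of $d+1$ nodes, oriented arbitrarily. Homology is reduced and has integer coefficients, and $\partial$ is the boundary map. For a nonempty set $N$ of nodes, let $\Delta(N)$ be the complex of all subsets of $N$, and let $Z(N)$ be its lattice of $(d-1)$-cycles. The boundaries of the links in $N$ through any one node form a basis of $Z(N)$, so its rank is $\binom{|N|-1}{d}$. For a set $R$ of links, $\Lambda(R)$ is the lattice generated by their boundaries, and $R[N]$ is the set of those links contained in $N$.

**Definition 1** *A $d$-tree on $N$ is a set $T$ of links in $N$ whose boundaries form a basis of the real span of $Z(N)$. Its torsion is the index $h(T)=[Z(N):\Lambda(T)]$.*

These are Kalai's hypertrees. If $|N|\le d$, the empty set is the only one. A 1-tree is a spanning tree and has torsion 1.

**Definition 2** *A junction $d$-tree of $G$ is a $d$-tree $J$ on $\{1,\dots,c\}$ such that $J[N_v]$ is a $d$-tree on $N_v$ for every vertex $v$.*

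Junction 1-trees are the usual junction trees, with links of empty label joining the components of a disconnected graph.

As a running example, take the integers modulo 7 and join two when they differ by 1 or 2. The cycle $0,2,4,6$ has no chord, so there is no junction 1-tree. The cliques are $C_i=\{i-1,i,i+1\}$, and $N_v=\{v-1,v,v+1\}$. A junction 2-tree is thus a 2-tree on seven nodes whose 15 links include the seven sets $N_v$.

Suppose that $J$ is a junction $d$-tree and $z\in Z(N_U)$. Exactly one real combination of the links of $J$ has boundary $z$. For each $v\in U$ we have $z\in Z(N_v)$, so this combination uses only links in $N_v$. Hence it uses only links in $N_U$, and the boundaries of $J[N_U]$ span $Z(N_U)$ over the reals.

Next, let $J$ be any $d$-tree on all the nodes. The sizes of the labels of its links add up to $\sum_v|J[N_v]|$. Linear independence gives $|J[N_v]|\le\binom{t_v-1}{d}$, with equality exactly when $J[N_v]$ is a $d$-tree on $N_v$. We have shown the following, whose second part is due to Jensen (1988) when $d=1$.

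**Theorem 3** *If $J$ is a junction $d$-tree, then $J[N_U]$ is a $d$-tree on $N_U$ whenever $N_U$ is nonempty. The label sizes of any $d$-tree on $\{1,\dots,c\}$ sum to at most $\sum_v\binom{t_v-1}{d}$, with equality if and only if it is a junction $d$-tree.*

Write $H_j(G)$ for the homology of the complex whose faces are the complete sets of $G$.

**Definition 4** *The rational Leray number $L(G)$ is the least integer $l\ge0$ such that $H_j(G')$ is finite for all $j\ge l$ and all induced subgraphs $G'$ of $G$.*

This never exceeds the size of the largest clique, and $G$ is decomposable if and only if $L(G)\le1$ (see Wegner 1975). For a complete set $U$, let $G_U$ be the subgraph induced by the vertices outside $U$ that are adjacent to all of $U$. Thus $G_\emptyset=G$. By Proposition 3.1 of Kalai & Meshulam (2006), $L(G)\le d$ if and only if $H_j(G_U)$ is finite for all $j\ge d$ and all complete $U$.

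Only labels matter in this criterion. If $U$ is complete but is not a label, some vertex outside $U$ lies in every clique containing $U$. The complex of $G_U$ is then a cone and has no homology.

For $S\in\mathcal L$, let $K_S$ be the complex consisting of the empty face and the subsets of $N_S$ whose labels strictly contain $S$. If $S$ is a clique, both $K_S$ and the complex of $G_S$ have only the empty face. Otherwise the nonempty simplices $C_i\setminus S$, for $i\in N_S$, cover the complex of $G_S$, and $K_S$ is the nerve of this cover. A complex covered by simplices is homotopy equivalent to the nerve (Björner 1995, Theorem 10.6). This gives the form of the criterion that we need.

**Theorem 5** *For $S\in\mathcal L$ and all $j$ we have $H_j(K_S)\cong H_j(G_S)$. These groups are finite for all $S\in\mathcal L$ and all $j\ge d$ if and only if $L(G)\le d$.*

## 3 Choosing the links that have the same label

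Fix $S\in\mathcal L$. Write $Z_S=Z(N_S)$, let $B_S\subseteq Z_S$ be the lattice generated by the boundaries of the links in $K_S$, and put

$$m_S=\operatorname{rank}Z_S-\operatorname{rank}B_S .$$

**Definition 6** *An $S$-selection is a set $R$ of $m_S$ links with label $S$ whose boundaries are linearly independent modulo the real span of $B_S$. Its local torsion is the finite index $g_S(R)=[Z_S:B_S+\Lambda(R)]$.*

Selections exist, because $B_S$ and the boundaries of the links labeled $S$ together generate $Z_S$. If $m_S=0$, the only selection is empty.

Let $J$ be a junction $d$-tree. Split $T_S=J[N_S]$ into the set $J_S$ of links labeled $S$ and the remainder $F_S$, which lies in $K_S$. Any link of $K_S$ has a label $S'\supsetneq S$. By Theorem 3 its boundary is a real combination of boundaries from $J[N_{S'}]\subseteq F_S$. So the boundaries of $F_S$ are a real basis for $B_S$, while those of $T_S$ are a real basis for $Z_S$. This proves the next statement.

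**Theorem 7** *If $J$ is a junction $d$-tree, then $J_S$ is an $S$-selection for each $S\in\mathcal L$, and the boundaries of $F_S$ form a basis of the real span of $B_S$.*

We count selections by the Cauchy–Binet method used by Kalai (1983) and Lyons (2009). Give each node $i$ a weight $x_i>0$. For a set $N$ of nodes and a set $R$ of links, put

$$x(N)=\sum_{i\in N}x_i,\qquad x^N=\prod_{i\in N}x_i,\qquad w(R)=\prod_{\sigma\in R}x^\sigma .$$

The exponent of $x_i$ in $w(R)$ is the degree of node $i$ in $R$. Give the real chains the inner product in which distinct faces are orthogonal and $\langle\tau,\tau\rangle=1/x^\tau$. The *discriminant* $\operatorname{disc}\Lambda$ of a lattice is the Gram determinant of any basis, and is 1 for the zero lattice. Passing to a sublattice of index $g$ multiplies it by $g^2$.

Write $[i,\tau]$ for the oriented face $\tau$ with $i$ placed in front, taken to be zero if $i\in\tau$. On $\Delta(N)$ the adjoint of $\partial$ is $\partial^*\tau=\sum_{i\in N}x_i[i,\tau]$. Since $\partial[i,\tau]=\tau-[i,\partial\tau]$, we have

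$$\partial\partial^*+\partial^*\partial=x(N)\,I. \tag{2}$$

We first use this to find $\operatorname{disc}Z(N)$ when $t=|N|>d$. Fix $a\in N$ and put $N'=N\setminus\{a\}$. The cycles $\tau-[a,\partial\tau]$, for $d$-element sets $\tau\subseteq N'$, are a basis of $Z(N)$. Their inner products are

$$\langle\tau,(I+x_a^{-1}\partial^*\partial)\tau'\rangle,$$

with the operators taken on $\Delta(N')$. The operator $\partial^*\partial$ vanishes on cycles. By (2) it is multiplication by $x(N')$ on their orthogonal complement, which has dimension $\binom{t-1}{d}-\binom{t-2}{d}=\binom{t-2}{d-1}$. The Gram determinant is therefore $(x(N)/x_a)^{\binom{t-2}{d-1}}/\prod_\tau x^\tau$. Each node of $N'$ lies in $\binom{t-2}{d-1}$ of the sets $\tau$, so

$$\operatorname{disc}Z(N)=\left(\frac{x(N)}{x^N}\right)^{\binom{t-2}{d-1}}. \tag{3}$$

Now let $W$ be the orthogonal complement of $B_S$ in the real span of $Z_S$, so that $\dim W=m_S$. Let $P$ be the orthogonal projection onto $W$, and put $u_\sigma=\sqrt{x^\sigma}\,P\partial\sigma$ for each link $\sigma\subseteq N_S$. This vector is zero unless $\sigma$ has label $S$. Each $z\in W$ is a cycle, so (2) gives

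$$\sum_\sigma\langle z,u_\sigma\rangle u_\sigma=P\partial\partial^*z=x(N_S)\,z. \tag{4}$$

Let $\Gamma(R)$ be the Gram determinant of the vectors $u_\sigma$, $\sigma\in R$. Taking determinants in (4) and applying the Cauchy–Binet formula yields

$$\sum_{|R|=m_S}\Gamma(R)=x(N_S)^{m_S}. \tag{5}$$

The nonzero terms are exactly the $S$-selections. For such an $R$, a basis of $B_S$ followed by the boundaries of $R$ is a basis of $B_S+\Lambda(R)$. Projecting the latter vectors onto $W$ leaves the Gram determinant unchanged and makes the Gram matrix block diagonal. Hence

$$\frac{\Gamma(R)}{w(R)}\operatorname{disc}B_S=\operatorname{disc}\bigl(B_S+\Lambda(R)\bigr)=g_S(R)^2\operatorname{disc}Z_S. \tag{6}$$

Put $b_S=\binom{t_S-2}{d-1}$ if $t_S>d$, and $b_S=0$ otherwise. Equations (3), (5) and (6) give the local count.

**Theorem 8** *For every graph $G$ and every $S\in\mathcal L$,*

$$\sum_{R}g_S(R)^2\,w(R)=x(N_S)^{m_S-b_S}\,(x^{N_S})^{b_S}\operatorname{disc}B_S,$$

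*where $R$ runs over the $S$-selections.*

This takes the place of the formula of Moon (1970) for completing a forest, on which (1) rests.

In the running example, with $d=2$ and all $x_i=1$, the lattice $B_\emptyset$ is generated by the boundaries of the seven triangles $N_v$. Their Gram matrix is circulant, with 3 on the diagonal and 1 in the two cyclically adjacent positions. So $\operatorname{disc}B_\emptyset=\prod_{j=0}^6(3+2\cos(2\pi j/7))=845$, and $m_\emptyset=15-7=8$.

## 4 The weighted number of junction $d$-trees for an arbitrary graph

It remains to decide when selections fit together, and to find the torsion of the result. Choose any $S$-selection $J_S$ for each $S\in\mathcal L$, and let $J$ be their union.

Call a bounded chain complex $D$ of finitely generated abelian groups *rationally exact* if all its homology groups are finite, and in that case put

$$\chi(D)=\prod_j|H_j(D)|^{(-1)^{j-d}}.$$

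We use two standard consequences of the long exact homology sequence. If two terms of a short exact sequence $0\to D'\to D\to D''\to0$ are rationally exact, so is the third. In that case $\chi(D)=\chi(D')\chi(D'')$.

For $S\in\mathcal L$, let $Y_S$ be the simplicial complex consisting of $J[N_S]$ and all subsets of $N_S$ with at most $d$ nodes. Let $D(S)$ be the relative chain complex of $(\Delta(N_S),Y_S)$. Its generators are the subsets of $N_S$ that have more than $d$ nodes and are not in $J$. A simplex has no homology, so $H_j(D(S))\cong H_{j-1}(Y_S)$.

The homology of $Y_S$ vanishes outside degrees $d-1$ and $d$. In degree $d-1$ it is $Z_S/\Lambda(J[N_S])$, and in degree $d$ it is the free abelian group of relations among the boundaries of $J[N_S]$. Therefore $D(S)$ is rationally exact if and only if $J[N_S]$ is a $d$-tree on $N_S$, and then

$$\chi(D(S))=h(J[N_S]). \tag{7}$$

Let $Q(S)$ be the quotient of $D(S)$ by the generators whose labels strictly contain $S$. This is the relative chain complex of $(\Delta(N_S),Y'_S)$, where $Y'_S=Y_S\cup K_S$. So $H_j(Q(S))\cong H_{j-1}(Y'_S)$, and the homology of $Y'_S$ is as follows.

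- Below degree $d-1$ it vanishes, because $Y'_S$ contains the $(d-1)$-skeleton of $\Delta(N_S)$.
- In degree $d-1$ it is $Z_S/(B_S+\Lambda(J_S))$, which has order $g_S(J_S)$.
- In each degree $j\ge d$ it is $H_j(K_S)$. Indeed, the only faces of dimension at least $d$ outside $K_S$ are the links of $J_S$. No cycle can use these, as their boundaries are independent modulo $B_S$.

By Theorem 5, all the $Q(S)$ are rationally exact if and only if $L(G)\le d$. When this holds,

$$\chi(Q(S))=\theta_S\,g_S(J_S),\qquad\text{where}\quad\theta_S=\prod_{j\ge d}|H_j(G_S)|^{(-1)^{j-d+1}}. \tag{8}$$

The number $\theta_S$ does not depend on the selections.

To relate the two families of complexes, list the labels $S'\supseteq S$ in order of nonincreasing size, ending with $S$. Deleting a node from a set either preserves or enlarges its label. Hence the generators of $D(S)$ whose labels lie in an initial segment of the list span a subcomplex. The successive quotients of this filtration are the complexes $Q(S')$.

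If $L(G)\le d$, every quotient is rationally exact, and so every $D(S)$ is. Thus $J[N_S]$ is a $d$-tree on $N_S$ for all $S$. The sets $N_S$ include $\{1,\dots,c\}$ and every $N_v$, so $J$ is a junction $d$-tree. Taking $S$ to be the label of $\{1,\dots,c\}$, which is contained in all labels, we also find from (7) that $h(J)=\prod_{S'\in\mathcal L}\chi(Q(S'))$.

Conversely, suppose that $J$ is a junction $d$-tree. By Theorem 3 every $D(S)$ is rationally exact. If $Q(S')$ is rationally exact for all $S'\supsetneq S$, then so is the next to last term of the filtration of $D(S)$, and hence so is $Q(S)$. By downward induction on $|S|$ all the $Q(S)$ are rationally exact, and $L(G)\le d$. Since every junction $d$-tree is a union of selections by Theorem 7, we have proved the following.

**Theorem 9** *A graph $G$ has a junction $d$-tree if and only if $L(G)\le d$. In that case the junction $d$-trees are exactly the unions of one $S$-selection $J_S$ for each $S\in\mathcal L$, and*

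$$h(J)=\prod_{S\in\mathcal L}\theta_S\,g_S(J_S).$$

We now square this identity, multiply by $w(J)=\prod_Sw(J_S)$, and sum over each selection separately using Theorem 8. A label with $t_S\le d$ contributes 1, since then $Z_S=0$ and $K_S$ has no faces of dimension $d$ or more. This gives our main result.

**Theorem 10** *Let $G$ be any graph and let $d\ge1$. If $d<L(G)$, then $G$ has no junction $d$-tree. If $d\ge L(G)$, then for all positive node weights,*

$$\sum_Jh(J)^2\prod_{i=1}^cx_i^{\deg_J(i)}=\prod_{S\in\mathcal L:\;t_S>d}\theta_S^2\;x(N_S)^{m_S-b_S}\,(x^{N_S})^{b_S}\operatorname{disc}B_S, \tag{9}$$

*where $J$ runs over the junction $d$-trees of $G$. In particular, taking every $x_i=1$,*

$$\mu_d(G):=\sum_Jh(J)^2=\prod_{S\in\mathcal L:\;t_S>d}\theta_S^2\;t_S^{\,m_S-\binom{t_S-2}{d-1}}\operatorname{disc}B_S. \tag{10}$$

In the running example no $K_S$ has homology in degree 2 or more. So $L(G)=2$ and every $\theta_S$ is 1. Table 1 shows that $\mu_2(G)=289{,}835$.

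*Table 1: The factors of (10) for the running example, with $d=2$.*

| Label $S$ | $t_S$ | $m_S$ | $b_S$ | $\operatorname{disc}B_S$ | Factor |
|---|---|---|---|---|---|
| $\emptyset$ | 7 | 8 | 5 | 845 | $7^3\times845$ |
| each $\{v\}$ | 3 | 1 | 1 | 1 | 1 |

To recover (1), let $G$ be decomposable and $d=1$. Every $h(J)$ is 1. Each $G_S$ is decomposable, and deleting simplicial vertices shows that the components of its complex are contractible, so $\theta_S=1$. For $t_S>1$, Theorem 7 shows that $K_S$ has the same components $M_1,\dots,M_{m_S+1}$ as the forest $F_S$ on $N_S$. The lattice $B_S$ is the orthogonal sum of the $Z(M_j)$, so by (3) equation (9) becomes

$$\sum_J\prod_ix_i^{\deg_J(i)}=\prod_Sx(N_S)^{m_S-1}\prod_{j=1}^{m_S+1}x(M_j).$$

Labels with $m_S=0$ contribute 1, and the others are the separators. Setting every $x_i=1$ gives (1).

If instead $G$ has no edges and $n>d$, only $S=\emptyset$ contributes. Here $B_\emptyset=0$, $\theta_\emptyset=1$ and $m_\emptyset=\binom{n-1}{d}$. Then (10) is Kalai's $n^{\binom{n-2}{d}}$, and (9) is his refinement by degrees.

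There are also closed forms outside these two cases. Suppose that $c>d\ge2$ and that any two cliques share at most one vertex, as in a triangle-free graph. For a nonempty label $S$, the complex $K_S$ has no faces of positive dimension. If $\emptyset$ is a label, $K_\emptyset$ is the union of the simplices $\Delta(N_v)$, any two of which share at most one node. It therefore has no homology in degree 2 or more, and $B_\emptyset$ is the orthogonal sum of the $Z(N_v)$. Thus $L(G)\le2$, and (3) and (10) give

$$\mu_d(G)=c^{\binom{c-2}{d}}\prod_{v\in V}\left(\frac{t_v}{c}\right)^{\binom{t_v-1}{d}}.$$

If $\emptyset$ is not a label, one vertex has $t_v=c$ and the others have $t_v=1$, and the same expression holds. For the Petersen graph, $\mu_2=3^{78}5^{68}$.

The factors $\theta_S$ cannot be dropped in general. Take two copies of the graph of a barycentric subdivision of the real projective plane, and add all edges between the copies. The Künneth formula for joins gives $L(G)\le4$, $H_4(G)=\mathbb Z/2$ and $H_j(G)=0$ for $j>4$. So $\theta_\emptyset=1/2$ when $d=4$.

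## 5 Drawing a random junction $d$-tree

Suppose that $L(G)\le d$, and give each junction $d$-tree a probability proportional to $h(J)^2w(J)$. By Theorem 9 the selections $J_S$ are independent. By (5) and (6),

$$\Pr(J_S=R)=\frac{\Gamma(R)}{x(N_S)^{m_S}}. \tag{11}$$

This is a determinantal distribution, so the method of Hough, Krishnapur, Peres & Virág (2006) applies. For each label with $m_S>0$ we proceed as follows.

1. Compute $u_\sigma$ for the links $\sigma$ labeled $S$, and start with $R$ empty.
2. Pick $\sigma$ with probability $\|u_\sigma\|^2/\bigl((m_S-|R|)\,x(N_S)\bigr)$ and add it to $R$.
3. Replace all the vectors by their projections orthogonal to the one just picked.
4. Return to step 2 unless $|R|=m_S$.

At each stage the current vectors satisfy (4) on a space of dimension $m_S-|R|$. Taking traces shows that the probabilities in step 2 sum to 1. By Gram–Schmidt orthogonalization, each ordering of a selection $R$ is produced with probability $\Gamma(R)/(m_S!\,x(N_S)^{m_S})$. Summing over orderings gives (11), and the union of the selections is the required tree.

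## 6 Computational complexity

Take all $x_i=1$. The set $\mathcal L$ can be exponentially large, but we need neither list it nor compute the $\theta_S$. For any one junction $d$-tree $J$, equating its probability $h(J)^2/\mu_d(G)$ with the product of the probabilities (11) gives

$$\mu_d(G)=h(J)^2\prod_{S}\frac{t_S^{\,m_S}}{\Gamma(J_S)}, \tag{12}$$

where $S$ runs only over the labels of links of $J$. Also $h(J)^2=\operatorname{disc}\Lambda(J)/\operatorname{disc}Z(\{1,\dots,c\})$.

If $L(G)\le d$, the complement of $G$ has no induced matching with $d+1$ edges, since its vertices would induce a $d$-sphere in the complex of $G$. A graph with this property has at most $n^{2d}$ cliques (Balas & Yu 1989). We list the cliques with polynomial delay (Tsukiyama, Ide, Ariyoshi & Shirakawa 1977), and reject if there are more than this. The greedy algorithm for matroids then finds a $d$-tree of greatest total label size. By Theorems 3 and 9, it is a junction $d$-tree exactly when $L(G)\le d$. Formula (12) and the algorithm of Section 5 use only ratios of determinants of integer matrices of polynomial size. This proves the following.

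**Theorem 11** *For fixed $d$, one can decide whether $L(G)\le d$ and compute $\mu_d(G)$ in time polynomial in $n$. If $L(G)\le d$, one can draw a junction $d$-tree with probability exactly $h(J)^2/\mu_d(G)$ in expected polynomial time.*

For $d=1$, Thomas & Green (2009) evaluate (1) with $O(n^2)$ inclusion tests. We now lower the exponent for decomposable graphs whose cliques have size at most $k\le\lambda\log n$. Here $\lambda\ge2$ is fixed, logarithms are to base 2, and $G$ is given by adjacency lists. We use a random access machine with $O(\log n)$-bit words that can draw a uniform integer from a given range in one step. Put $\eta=1/(1000\log\lambda)$.

We first solve an auxiliary problem. Two lists $\mathcal X$ and $\mathcal Y$ of subsets of a set of at most $k$ elements have total length $p$, with $|\mathcal Y|\le n$. For each $X\in\mathcal X$ we want the number of $Y\in\mathcal Y$ disjoint from it. We claim that time $p\,n^{1-\eta+o(1)}$ suffices. The method is that of Chan & Williams (2021), and we give the details because we need a separate count for each $X$.

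Let $\beta=\lceil\sqrt n\rceil$ and $s=\lceil n^\eta\rceil$. If $p\le\beta$, compare all pairs. Otherwise split $\mathcal Y$ into at most $\lceil n/s\rceil$ groups of at most $s$ sets. Alon, Goldreich, Håstad & Peralta (1992) construct, in time almost linear in its length, a list $\mathcal R$ of $O(k^2s^2)$ subsets such that

$$\Bigl|\sum_{\rho\in\mathcal R}(-1)^{|A\cap\rho|}\Bigr|\le\frac{|\mathcal R|}{3s}\qquad\text{for every nonempty }A.$$

For a group $\mathcal G$, put

$$e(X,\mathcal G)=\sum_{Y\in\mathcal G}\sum_{\rho\in\mathcal R}(-1)^{|X\cap Y\cap\rho|}.$$

The number of members of $\mathcal G$ disjoint from $X$ is the integer nearest to $e(X,\mathcal G)/|\mathcal R|$. Let $\ell$ be least with $2^\ell>2s|\mathcal R|$, so that $e(X,\mathcal G)$ is determined by its residue modulo $2^\ell$. Writing $-1=1-2$ and expanding gives

$$e(X,\mathcal G)\equiv\sum_{|A|<\ell}\mathbf 1[A\subseteq X]\cdot(-2)^{|A|}\,\#\{\rho\in\mathcal R:A\subseteq\rho\}\,\#\{Y\in\mathcal G:A\subseteq Y\}\pmod{2^\ell}.$$

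The right side is a matrix product with inner index $A$. For large $n$ we have $\ell\le4\eta\log n$, so the number of sets $A$ is at most

$$\bigl(\mathrm e\lambda/(4\eta)\bigr)^{4\eta\log n}\le n^{0.05}\le\beta^{0.1}.$$

Both matrices can be built in time $p\,n^{0.1}$, and their entries have $O(\log n)$ bits. A $\beta\times\beta^{0.1}$ by $\beta^{0.1}\times\beta$ product of such matrices takes time $\beta^{2+o(1)}$ (Coppersmith 1982). Multiplying in blocks therefore takes time $(p+\beta)(\lceil n/s\rceil+\beta)\,n^{o(1)}\le p\,n^{1-\eta+o(1)}$, as claimed.

Now find a junction tree $J$ in time $O(kn)$ (Tarjan & Yannakakis 1984), identify equal separators by sorting, root $J$, and number its $c\le n$ nodes in preorder. A *query* $(S,q)$ asks how many nodes $i\le q$ have $S\subseteq C_i$, where $S$ is a separator. We answer a batch of $O(n)$ queries by recursive splitting, as Cabello & Knauer (2009) do for distance problems.

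Remove a centroid of $J$, that is, a node leaving components of at most half the size, and repeat in each component. Call $J$ and the subtrees that arise *pieces*. Each node lies in $O(\log n)$ pieces. For a separator $S$, take an end $a$ of a link labeled $S$. Descend through the pieces containing $a$ until the centroid $z$ satisfies $S\subseteq C_z$, which happens at the latest when $z=a$. The tree $T_S$ is connected and avoids the earlier centroids, so it lies in this piece.

Sort the nodes of each piece and divide the sorted list into dyadic blocks. Every prefix is a disjoint union of $O(\log n)$ blocks, and every node lies in $O(\log n)$ blocks of the piece. Since $S\subseteq C_z$, we have $S\subseteq C_i$ exactly when $S$ is disjoint from $C_z\setminus C_i$. Each block thus gives one instance of the auxiliary problem on the ground set $C_z$. These instances have total length $O(n\log^2n)$, so the batch takes time $n^{2-\eta+o(1)}$.

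The nodes below a link form an interval in preorder. The $m_S$ intervals for the links labeled $S$ are nested or disjoint, and they cut $\{1,\dots,c\}$ into at most $2m_S+1$ segments. Two nodes of $N_S$ lie in the same component of $F_S$ exactly when they belong to the same intervals. So one scan of the segments, with queries at their ends, yields $t_S$ and all the $f_{S,j}$. As $\sum_Sm_S=c-1$, a single batch serves all separators. The factors of (1) have $O(n\log n)$ bits in total and can be multiplied in time $n^{1+o(1)}$.

For sampling, we apply the Prüfer procedure of Thomas & Green (2009, Section 5) to each $F_S$. If an end of a new link is reported as a position within a component, the procedure needs only the component sizes, and takes $O(m_S\log n)$ steps with a priority queue. The segment counts convert each position into a rank within $N_S$. Simultaneous binary searches then find all $2(c-1)$ ends using $O(\log n)$ batches of queries. We have proved the following.

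**Theorem 12** *Fix $\lambda\ge2$. For a decomposable graph on $n$ vertices whose cliques have size at most $\lambda\log n$, the junction trees can be counted exactly and deterministically, and one can be drawn uniformly at random, in time*

$$n^{\,2-1/(1000\log\lambda)+o(1)}.$$

Under the strong exponential time hypothesis, the saving in the exponent for counting must tend to zero as $\lambda$ grows. The reduction is essentially that of Leitert (2021). The hypothesis implies that for every $\varepsilon>0$ there is a constant $\kappa$ for which the following problem cannot be solved in time $O(p^{2-\varepsilon})$: given two families of $p$ subsets of a set $\Omega$ of size $\kappa\log p$, decide whether some $A$ in the first is disjoint from some $B$ in the second (Williams 2005).

On five copies of $\Omega$, encode $A$ as $(A,A,\bar A,\emptyset,\emptyset)$ and $B$ as $(\bar B,\Omega,\Omega,B,\bar B)$, where a bar denotes the complement. Inclusions between distinct codes correspond exactly to disjoint pairs $A,B$. Make the five copies and one extra vertex complete, and for each code add a vertex adjacent to exactly its elements. This graph is decomposable, has $O(p)$ vertices and cliques of size $O(\kappa\log p)$, and its separators are the codes. By (1) it has $\prod_S(1+\#\{\text{codes }S'\supsetneq S\})$ junction trees, which exceeds 1 exactly when there is a disjoint pair.

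## 7 MCMC samplers for unweighted junction $d$-trees

For $d\ge2$, Theorem 10 is a weighted count. We do not obtain an exact formula for the plain number of junction $d$-trees, and we know of none even for graphs without edges. Theorem 9 does, however, allow this number to be approximated.

When $L(G)\le d$, that theorem shows that the junction $d$-trees are the bases of a matroid, namely the direct sum over $S$ of the linear matroids of the vectors $P\partial\sigma$ with $\sigma$ labeled $S$. Consider the chain that deletes a uniformly chosen link of $J$, and then inserts a link chosen uniformly from those that restore a junction $d$-tree. Anari, Liu, Oveis Gharan & Vinzant (2019) prove that, on the bases of any matroid, this chain approaches the uniform distribution in polynomial time. Given an independence test, it also yields a fully polynomial randomized approximation scheme for the number of bases. Here the test is a rank computation. Hence, for fixed $d$ and graphs with $L(G)\le d$, junction $d$-trees can be sampled almost uniformly, and counted approximately without weights, in polynomial time.
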